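# A Separation Principle for Online Tracking of Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In indirect online control, a forecaster predicts the target and a model predictive controller (MPC) treats the forecast as true. Existing guarantees require the target to be predictable. We prove that this architecture works for arbitrary bounded targets, and that one forecast can serve many plants, costs and constraints at once.

For any countable list of control problems with bounded sensitivity, and of benchmark policies, we construct a single scenario-tree forecaster. Against a benchmark of prior weight $w$, stochastic MPC then has regret $\mathcal O(\log(1/w))$ on strongly convex problems and $\mathcal O(\sqrt{T\log(1/w)})$ on nonlinear ones. Against linear policies of path length $V_T$, the regret on smooth problems is $\mathcal O(\log T+T^{1/3}V_T^{2/3})$, which is optimal. For linear quadratic tracking, a polynomial-time point forecaster attains this rate, up to logarithmic factors, for all plants and costs simultaneously. Low prediction regret alone does not suffice: we show that the PLOT algorithm has linear regret on a periodic target.

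## 1. Introduction

A drone that follows an animal or a vehicle must act before it knows where its target will go. In Linear Quadratic Tracking (LQT), the plant is $x_{t+1}=Ax_t+Bu_t$ and the cost is

$$
J_T=\sum_{t=0}^{T-1}\big(\|x_t-Er_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T-Er_T\|_X^2. \tag{1}
$$

The target $r_t\in\mathbb R^n$ is revealed at time $t$. The matrix $E$, together with a semidefinite $Q$, allows for output tracking.

A *direct* method learns a policy for the given plant and cost. An *indirect* method forecasts the target and hands the forecast to a standard controller. For a stochastic target, dynamic programming justifies the indirect method: the conditional law of the future is the right forecast for every plant and cost. An arbitrary sequence has no such law, and non-stochastic control has largely been built on direct methods (Agarwal et al., 2019; Foster & Simchowitz, 2020; Baby & Wang, 2022; Xu, 2026).

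Tsiamis et al. (2024) proposed an indirect method, PLOT, which combines recursive least squares with receding horizon control. They prove $\mathcal O(\sqrt{TV_T})$ regret when the target exactly follows an autoregressive model of variation $V_T$. Their prediction bounds also hold for *non-realizable* targets, and they ask whether the control bounds do. They further ask about output tracking and non-quadratic costs.

The usual analysis bounds the excess cost by a multiple of the prediction error. For a non-realizable target this error can grow linearly, so a different argument is needed.

### 1.1 Contribution

**A separation principle.** One forecaster makes scenario MPC no-regret on every problem in a countable list (Theorem 4.1). The problems may have constraints, non-quadratic costs and nonlinear dynamics, and the benchmarks are arbitrary. The rates are those that Xu (2026) obtains with a direct method for one known linear plant. To our knowledge, this is the first guarantee of its kind for a shared multi-step forecast.

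**Optimal dynamic regret.** For smooth strongly convex costs we obtain the rate $\log T+T^{1/3}V_T^{2/3}$ (Corollary 4.2), with a matching lower bound. The direct method of Baby & Wang (2022) attains it up to logarithmic factors, for one quadratic problem.

**An efficient forecaster for LQT.** We keep the controller of PLOT and replace its forecaster. The new forecaster runs in polynomial time, receives no information about the plant or cost, and serves all LQT problems of all state dimensions (Theorem 4.3).

**Limits.** PLOT itself can have linear regret on a non-realizable target (Proposition 5.1). We also show that point forecasts fail for non-quadratic costs, and that sharing a forecast among $N$ problems can cost $\Omega(\log N)$.

### 1.2 Organization and Notation

Section 2 states the problem, Section 3 the algorithms, Section 4 their guarantees, and Section 5 the negative results. The Appendix contains related work and all proofs.

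We write $\|x\|_Q^2=x^\top Qx$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. Constants $C$ may depend on the control problem and on the size of the benchmark matrices. They never depend on $T$, the prediction horizon $W$, or the target. We assume $T\ge3$.

## 2. Problem Statement

The target is any sequence in the closed unit ball $\mathcal B\subset\mathbb R^n$. A *control problem* consists of:

- a compact set $\mathcal Z$ of admissible pairs $\zeta=(x,u)$, with diameter $D>0$ and state projection $\mathcal X$;
- dynamics $x_{t+1}=f(\zeta_t,r_{t+1})\in\mathcal X$, with a given $x_0\in\mathcal X$;
- a cost $J_T=\sum_{t<T}c(\zeta_t,r_{t+1})$.

Both $f$ and $c$ are continuous in $\zeta$. We write $\mathcal U(x)=\{u:(x,u)\in\mathcal Z\}$.

A forecast is a finite *scenario tree*. A tree is either empty or a finite list $\tau=(\nu_e,b_e)_e$, where $\nu$ is a probability vector. Each *branch* $b_e=(r_e,\sigma_e)$ consists of a next target $r_e\in\mathcal B$ and a tree $\sigma_e$. Different branches may carry the same target. The cost-to-go is defined by $v(x;\emptyset)=0$ and

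$$
g(\zeta;(r,\sigma))=c(\zeta,r)+v(f(\zeta,r);\sigma),\qquad
v(x;\tau)=\min_{u\in\mathcal U(x)}\sum_e\nu_e\,g((x,u);b_e). \tag{2}
$$

**Assumption 2.1 (Bounded Sensitivity).** There is $G>0$ such that $g(\cdot\,;b)$ is $G$-Lipschitz on $\mathcal Z$ for every branch $b$.

We impose this on every problem. It holds if $\mathcal Z=\mathcal X\times\mathcal U$, $c$ and $f$ are uniformly Lipschitz, and $f$ is a uniform contraction in $x$. Indeed, inputs that are optimal from one state can then be reused from another. Some such assumption is needed, because an irreversible mistake can cost linear regret.

**Definition 2.2 (Convex Problem).** A problem is *convex* if $\mathcal Z$ is convex, $f(\cdot,r)$ is affine, $c(\cdot,r)$ is convex and strictly convex in $u$, and there is $\mu>0$ such that

$$
J_T\Big(\frac{\zeta+\zeta'}2\Big)\le\frac{J_T(\zeta)+J_T(\zeta')}2-\frac\mu8\sum_{t<T}\|\zeta_t-\zeta_t'\|^2 \tag{3}
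$$

for all $T$ and all trajectories $\zeta,\zeta'$ under the same target. By decreasing $\mu$, we take $\mu\le G/D$.

**Definition 2.3 (Regular Problem).** A problem is *regular* if $\mathcal Z=\mathcal X\times\mathcal U$ is convex, $f=Ax+Bu$ with $\|A\|<1$, and the following hold uniformly in $r$. The cost $c(\cdot,r)$ is $G_0$-Lipschitz, its gradient is $\beta$-Lipschitz, and $c(\cdot,r)-\frac{\mu_0}2\|u\|^2$ is convex for some $\mu_0>0$.

Regular problems satisfy Assumption 2.1 and are convex (Lemma C.1). After a change of coordinates, they include output tracking for stable plants with input saturation and smooth non-quadratic penalties. An unstable plant can first be stabilized by feedback, with $\mathcal U$ constraining the remaining input.

### 2.1 Control Objective

The clairvoyant controller cannot be matched on arbitrary targets, so we compare with policies. Fix a countable list of *experts*. Expert $i$ belongs to a control problem and has a weight $w_i>0$, with $\sum_iw_i\le1$. It produces an admissible trajectory $\zeta^i$ of that problem, by any means.

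At time $t$, the experts announce their inputs and the forecaster publishes one tree. The controller of each problem then acts on that tree, and $r_{t+1}$ is revealed. The regret against expert $i$ is

$$
\mathcal R_i=J_T(\zeta)-J_T(\zeta^i),
$$

where $\zeta$ is the trajectory of the controller of the same problem.

> **Problem 1 (Separation).** Design one forecaster under which every controller, by treating the forecast as true, has small regret against all of its experts.

For dynamic regret, let $z_t=(1,r_t^\top,\dots,r_{t-p+1}^\top)^\top$, with $r_t=0$ for $t<0$. A *linear policy* uses the feedforward input $M_tz_t$, where the matrices may be chosen in hindsight. Its path length is $V_T=\sum_t\|M_{t+1}-M_t\|_F$.

### 2.2 Receding Horizon Controllers

**Scenario MPC.** On a convex problem, the controller applies the unique minimizer in (2). This is standard scenario MPC (Bernardini & Bemporad, 2009).

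On other problems it breaks near-ties at random. For each $x$, fix a finite $1/(2GT)$-net of $\mathcal U(x)$, of size $m_x$. The controller draws $u$ from the net with probability proportional to

$$
\exp\Big(-2T\log m_x\sum_e\nu_eg((x,u);b_e)\Big).
$$

The expected objective is then at most $v(x;\tau)+1/T$, since the net and the sampling each lose at most $1/(2T)$. The target and the experts do not depend on these private draws. The symbol $\mathbb E$ in Sections 3–4 and Appendix B refers only to them.

Let $\mathcal T_W$ be the set of trees with all leaves at depth $W$, and let $\tau^-$ be $\tau$ with its last level removed. The *horizon error* of a problem is

$$
\varepsilon_W=\sup_{\tau\in\mathcal T_W,\;x,x'\in\mathcal X}\Big\{[v(x;\tau)-v(x';\tau)]-[v(x;\tau^-)-v(x';\tau^-)]\Big\}. \tag{4}
$$

For regular problems it decays exponentially in $W$ (Lemma C.1). We also allow $W=\infty$. In that case $\mathcal T_W=\mathcal T_{W-1}$ is the set of all finite trees, $\tau^-=\tau$, and $\varepsilon_\infty=0$.

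**LQT.** Let $(A,B)$ be stabilizable, $(Q,A)$ detectable, $Q\succeq0$ and $R\succ0$. Let $X$ be the stabilizing solution of the Riccati equation. Put $\Sigma=R+B^\top XB$, $K=\Sigma^{-1}B^\top XA$, $A_K=A-BK$, and

$$
L^{(W)}=\Sigma^{-1}B^\top\big[\,QE,\;A_K^\top QE,\;\dots,\;(A_K^\top)^{W-2}QE,\;(A_K^\top)^{W-1}XE\,\big].
$$

The $k$-th block has norm at most $C\rho^k$ for some $\rho<1$. Given a point forecast $\hat y_t$ of $y_t=(r_{t+1},\dots,r_{t+W})$, the receding horizon controller of PLOT is

$$
u_t=-Kx_t+L^{(W)}\hat y_t. \tag{5}
$$

Let $q_t=L^{(T-t)}(r_{t+1},\dots,r_T)$ be the clairvoyant feedforward term. The performance difference identity (Foster & Simchowitz, 2020) states that every input sequence satisfies

$$
J_T(u)-\min J_T=\sum_{t<T}\|u_t+Kx_t-q_t\|_\Sigma^2. \tag{6}
$$

In LQT, a linear policy is $u_t=-Kx_t+M_tz_t$. This class contains the controller (5) driven by any time-varying autoregressive model of order $p$.

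## 3. Forecasting for Many Controllers

**Tree Forecasts.** For decisions without a state, defensive forecasting chooses a forecast under which no outcome can increase a weighted sum of exponentiated regrets (Chernov & Vovk, 2009). A state creates a new difficulty. The controller pays now to prepare for the forecast future, and the next forecast may describe a different future.

We therefore treat the pair (next target, next forecast) as the outcome. Our potential includes the regret still to come under the worst possible next forecast.

In formulas indexed by $i$, the symbols $g,v,G,D,\mu,\varepsilon_W,\zeta_t$ refer to the problem of expert $i$ and its controller. Let $\Lambda_i=\log(6/w_i)$. Each expert has a reference trajectory $\bar\zeta^i_t=(\bar x^i_t,\bar u^i_t)$, a rate $\eta_i$ and a slack $\kappa_i$:

| Problem | $\bar\zeta_t^i$ | $\eta_i$ | $\kappa_i$ |
|---|---|---|---|
| convex | $(\zeta_t+\zeta_t^i)/2$ | $\mu/G^2$ | $\varepsilon_W$ |
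| other | $\zeta_t^i$ | $\min\{1,\sqrt{2\Lambda_i/T}\}/(GD)$ | $\varepsilon_W+1/T$ |

In both cases $\bar\zeta^i$ is an admissible trajectory and $\eta_iGD\le1$.

The *decision* of a controller at time $t$ is its input if the problem is convex. Otherwise it is the law of $\zeta_t$, which lives on a finite set fixed by the past. Let $a$ denote a profile of decisions, one per problem, and let $a(\tau)$ be the profile induced by the tree $\tau$. The forecaster can determine $a(\tau)$ by simulation. Given scores $Y_{i,t}$, define

$$
\psi_{i,t}(a;b)=\eta_i\big[\mathbb E\,g(\zeta_t;b)-g(\bar\zeta_t^i;b)-\kappa_i\big]-\tfrac12\big(\eta_iG\,\mathbb E\|\zeta_t-\bar\zeta_t^i\|\big)^2,
$$

$$
F_t(a;b)=\sum_iw_i\exp\big(Y_{i,t}+\psi_{i,t}(a;b)\big),
$$

$$
\Psi_t=\sup_{\sigma\in\mathcal T_{W-1}}\sum_iw_i\exp\Big(Y_{i,t}+\eta_i\big[\mathbb E\,v(x_t;\sigma)-v(\bar x_t^i;\sigma)\big]\Big).
$$

> **Algorithm 1: Tree forecaster.** Set $Y_{i,0}=0$. For $t=0,1,\dots$:
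>
> 1. Read the experts' inputs.
> 2. Publish a nonempty $\tau_t\in\mathcal T_W$ such that
> $$F_t(a(\tau_t);b)\le\Psi_t+2^{-t-1}\quad\text{for all }b\in\mathcal B\times\mathcal T_{W-1}.\tag{7}$$
> 3. Observe $r_{t+1}$ and set $Y_{i,t+1}=Y_{i,t}+\psi_{i,t}\big(a(\tau_t);(r_{t+1},\emptyset)\big)$.

Lemma B.1 shows that step 2 is always possible.

**Point Forecasts.** In LQT, the quantity that the plant needs is a linear function of $y_t$. We use this to absorb the unknown plant into the parameter of a single regression. The regression tries to predict the forecast error from $z_t$ and from *the forecast itself*. The forecast is chosen so that this attempt fails.

Let $\mathcal K$ be the set of pairs $(\Gamma,H)$ with $\Gamma\in[-1,1]^{nW\times(np+1)}$ and $0\preceq H\preceq I_{nW}$. Define

$$
\ell_t(\Gamma,H)=\|y_t-\hat y_t+H\hat y_t-\Gamma z_t\|^2.
$$

The learner is Follow-the-Leading-History (FLH) with Online Newton Step (Hazan & Seshadhri, 2009). The feedback delay is handled by interleaving (Joulani et al., 2013).

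> **Algorithm 2: Point forecaster.** Start $W$ copies of FLH on $\mathcal K$. For $t=0,\dots,T-1$:
>
> 1. Observe $r_t$. If $t\ge W$, give the loss $\ell_{t-W}$ to copy $t\bmod W$.
> 2. Obtain $(\Gamma_t,H_t)$ from that copy.
> 3. Publish $\hat y_t\in\arg\min_{y\in\mathcal B^W}\;y^\top H_ty-2y^\top\Gamma_tz_t$.

The only inputs are $n$, $p$ and $W$. Each step solves polynomially many convex programs of polynomial size, which we treat as solved exactly.

## 4. Regret Guarantees and Tuning

**Theorem 4.1 (Separation Principle).** *Let $1\le W\le\infty$. Under Algorithm 1, the following hold for every target and every expert $i$ simultaneously. If the problem of expert $i$ is convex, then*

$$
\mathcal R_i\le\frac{2G^2}{\mu}\log\frac6{w_i}+2T\varepsilon_W .
$$

*Otherwise,*

$$
\mathbb E\,\mathcal R_i\le GD\sqrt{2T\log\frac6{w_i}}+T\varepsilon_W+1 .
$$

The horizon term vanishes for $W=\infty$. On regular problems it is bounded once $W\ge C\log T$. The controllers do no learning and never see the experts.

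An expert may itself be a direct online control algorithm. Hence, on convex problems and for $W=\infty$, *any cost guarantee of any listed direct method transfers to MPC with the shared forecast, up to an additive constant.* The list may contain all problems and policies with a finite description, in which case $\log(1/w_i)$ is of the order of the description length.

The proof never uses the structure of $\mathcal B$. Thus $r_t$ may also encode adversarial disturbances and cost functions.

**Corollary 4.2 (Dynamic Regret).** *Fix $M$ and a countable family of regular problems $\theta$, with weights $w_\theta$ summing to at most one. Suppose that each input set contains $M'z$ for every regressor $z$ and every $M'$ with entries in $[-M-1,M+1]$. Let $W\ge\log^2T$. There is a list of experts under which, for every problem, every target and every linear policy with entries in $[-M,M]$, scenario MPC has regret at most*

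$$
C\Big(\log\frac1{w_\theta}+\log T+T^{1/3}V_T^{2/3}\Big).
$$

No knowledge of $V_T$ is required. For LQT we can dispense with the list altogether.

**Theorem 4.3 (Efficient Separation for LQT).** *There is a universal polynomial $P$ with the following property. Under Algorithm 2, for every target, every LQT problem and every linear policy, the controller (5) has regret at most*

$$
C\,P(n,p,W)\Big[\big(1+T^{1/3}V_T^{2/3}\big)\log T+\rho^WT\Big].
$$

*Here $C$ depends only on the LQT problem and on $\max_t\|M_t\|$.*

The choice $W=\lceil\log^2T\rceil$ does not depend on the plant. It gives regret $\tilde{\mathcal O}(1+T^{1/3}V_T^{2/3})$ for every LQT problem.

We sketch the proof of Theorem 4.1. If a branch is drawn from the published tree, then Bellman optimality and Hoeffding's lemma bound the mean of $F_t$ by $\Psi_t$. A fixed point in the branch probabilities turns this average bound into a bound for every branch. Because a branch includes the next tree, we obtain $\Psi_{t+1}\le\Psi_t+2^{-t-1}$. Successive forecasts therefore need not be consistent with each other.

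## 5. Lower Bounds

The forecaster of PLOT cannot be used in Theorem 4.3.

**Proposition 5.1 (Prediction Regret Is Not Enough).** *There are a scalar LQT problem and a periodic target with the following property. Run PLOT with $p=1$, any $W\ge2$, and any forgetting factor with $\gamma\to1$ as $T\to\infty$. Use a fixed regularizer, projection radius at least one, and initial estimates in $[-1,1]$. Then the regret against $u_t=-Kx_t$ is $\Omega(T)$.*

The benchmark here is the controller (5) driven by the constant model $S=0$. The condition $\gamma\to1$ is necessary for the bound of Tsiamis et al. to be sublinear. So their control guarantee does not extend to non-realizable targets, although their prediction guarantee does.

**Proposition 5.2 (Optimality).**

1. *There is a regular LQT problem on which, for each $0\le V\le T$, every controller has worst-case regret $\Omega(\log T+T^{1/3}V^{2/3})$ against linear policies with $V_T\le V$.*
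2. *For large odd $N$ there are $N$ regular problems, with uniform constants, and two fixed forecasts with the following property. Under any forecaster, for some target, some controller has regret $\Omega(\log N)$ against itself driven by one of the two fixed forecasts.*
3. *There are two regular problems such that every forecaster that publishes a single path causes worst-case regret $\Omega(T)$ on one of them, against a constant input.*

In part 2, each problem alone admits regret $\mathcal O(1)$. Together with Theorem 4.1, the price of sharing a forecast among $N$ problems is therefore $\Theta(\log N)$.

## 6. Conclusion

Forecasting and control can be separated without any model of the target. On quadratic problems this can be done efficiently, with point forecasts. Algorithm 1 covers far more problems, but it needs a countable list and a fixed point computation, and its trees may be large. Whether an efficient tree forecaster exists remains open.

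# Appendix

## A. Additional Related Work

**Online control with predictions.** Yu et al. (2020) and Zhang et al. (2021) analyze MPC with exact predictions or in terms of prediction errors. Navsalkar et al. (2026) learn target models online and compare with clairvoyant MPC, so their guarantees depend on how well the target can be modeled. Somalwar et al. (2026) study misspecified multi-step predictors for stochastic linear systems. Bhatia & Sridharan (2020) and Xu (2026) treat general policy classes for a single control problem.

**Forecasting for many decision makers.** The fixed point in Lemma B.1 goes back to Levin (1976). Chernov & Vovk (2009) use it to serve several mixable losses at once, which is the stateless analogue of the convex case of Theorem 4.1. Omniprediction (Gopalan et al., 2022; Liu et al., 2026) and the randomized responses of Mohri et al. (2026) also concern decisions that do not affect later costs. The multi-horizon extension of Kim et al. (2026) scores each horizon separately. The new ingredient here is the potential $\Psi_t$, which accounts for the state and for revisions of the forecast.

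**Other borrowed tools.** Algorithm 2 adapts the fixed point reduction of Gordon et al. (2008); see also Farina & Perdomo (2026). Our contribution there is a comparator that absorbs the plant. That interval regret implies dynamic regret on boxes is due to Baby & Wang (2021); see also Wang et al. (2026). Comparing with an intermediate point to gain curvature is familiar from aggregation (Audibert, 2007). The use of Haar coefficients for bounded variation follows Donoho & Johnstone (1998).

## B. Regret of the Tree Forecaster

Assumption 2.1 and (2) give

$$
|v(x;\sigma)-v(x';\sigma)|\le GD\quad\text{for all }x,x',\sigma. \tag{8}
$$

Since $\eta_iGD\le1$, we have $\psi_{i,t}\le1$ and $Y_{i,t}\le t$. In particular, $\Psi_t$ is finite.

**Lemma B.1 (Existence of the Forecast).** *At every time $t$, some tree satisfies (7).*

*Proof.* **Step 1: finitely many branches suffice.** The decision profiles form a countable product of compact sets, namely input sets and simplices. The $i$-th term of $F_t(\cdot\,;b)$ is at most $w_ie^{t+1}$. It depends on one coordinate of $a$, and is Lipschitz in that coordinate uniformly in $b$, by Assumption 2.1.

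The family $\{F_t(\cdot\,;b):b\in\mathcal B\times\mathcal T_{W-1}\}$ is therefore uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, there are branches $b_1,\dots,b_m$ in this index set such that every member is uniformly within $2^{-t-1}$ of some $F_t(\cdot\,;b_e)$. For a probability vector $\nu$, let $\tau_\nu=(\nu_e,b_e)_{e\le m}\in\mathcal T_W$.

**Step 2: an average bound.** We claim that for every $\nu$,

$$
\sum_e\nu_eF_t(a(\tau_\nu);b_e)\le\Psi_t. \tag{9}
$$

Fix $i$ and let the controllers act on $\tau_\nu$. Put

$$
\xi_e=\mathbb E\,g(\zeta_t;b_e)-g(\bar\zeta^i_t;b_e),\qquad d=\mathbb E\|\zeta_t-\bar\zeta_t^i\|.
$$

Then $|\xi_e|\le Gd$, so Hoeffding's lemma gives

$$
\sum_e\nu_e\exp\psi_{i,t}(a(\tau_\nu);b_e)\le\exp\Big(\eta_i\Big[\sum_e\nu_e\xi_e-\kappa_i\Big]\Big).
$$

The controller attains $v(x_t;\tau_\nu)$ exactly in the convex case, and within $1/T$ in expectation otherwise. The pair $\bar\zeta^i_t$ is admissible, so $\sum_e\nu_eg(\bar\zeta_t^i;b_e)\ge v(\bar x_t^i;\tau_\nu)$. By (4) and the definition of $\kappa_i$,

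$$
\sum_e\nu_e\xi_e-\kappa_i\le\mathbb E\,v(x_t;\tau_\nu^-)-v(\bar x^i_t;\tau_\nu^-).
$$

The tree $\tau_\nu^-\in\mathcal T_{W-1}$ is the same for all $i$. Summing the exponential bounds with weights $w_ie^{Y_{i,t}}$ proves (9).

**Step 3: a fixed point.** The map $\nu\mapsto a(\tau_\nu)$ is continuous. For randomized controllers this follows from the sampling formula. For convex problems, $v(\cdot\,;\sigma)$ is convex by induction on the depth. The objective in (2) is thus strictly convex in $u$ and jointly continuous in $(u,\nu)$, so its unique minimizer is continuous in $\nu$.

Let $h_e(\nu)=\max\{0,F_t(a(\tau_\nu);b_e)-\Psi_t\}$. By Brouwer's theorem, the map

$$
\nu\mapsto\frac{\nu+h(\nu)}{1+\sum_eh_e(\nu)}
$$

has a fixed point. At that point $h=\nu\sum_eh_e$. If $h\ne0$, then $F_t(a(\tau_\nu);b_e)>\Psi_t$ on the whole support of $\nu$, contradicting (9). Hence $h=0$, and Step 1 gives (7). ∎

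### Proof of Theorem 4.1

By the definition of $g$ and the update of $Y$,

$$
\Psi_{t+1}=\sup_{\sigma\in\mathcal T_{W-1}}F_t\big(a(\tau_t);(r_{t+1},\sigma)\big)\le\Psi_t+2^{-t-1}.
$$

All trajectories of a problem start at the same state, so $\Psi_0\le1$. Hence $\Psi_T\le2$. Keeping only the $i$-th term and using (8), we obtain $Y_{i,T}\le\log(2/w_i)+1\le\Lambda_i$. That is,

$$
\mathbb E\,J_T(\zeta)-J_T(\bar\zeta^i)\le\frac{\Lambda_i}{\eta_i}+T\kappa_i+\frac{\eta_iG^2}2\sum_{t<T}\big(\mathbb E\|\zeta_t-\bar\zeta^i_t\|\big)^2. \tag{10}
$$

For a convex problem, the last term equals $\frac\mu8\sum_t\|\zeta_t-\zeta_t^i\|^2$. By (3), the left side is at least $\frac12\mathcal R_i$ plus this same quantity. Cancelling it gives the first bound.

For other problems, the last term is at most $\eta_iG^2D^2T/2$. If $2\Lambda_i\le T$, substituting $\eta_i$ gives the second bound. Otherwise we use that $c=g(\cdot\,;(r,\emptyset))$ is $G$-Lipschitz, so $\mathcal R_i\le GDT\le GD\sqrt{2T\Lambda_i}$. ∎

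## C. Regular Problems and Dynamic Regret

**Lemma C.1 (Horizon Error).** *A regular problem satisfies Assumption 2.1 and is convex. Moreover, $\varepsilon_W\le C\lambda^W$ for some $\lambda<1$.*

A related decay estimate for stochastic MPC appears in Shin et al. (2022).

*Proof.* Two trajectories with the same inputs approach each other at rate $\|A\|$. Hence $v(\cdot\,;\tau)$ is $G_0/(1-\|A\|)$-Lipschitz, which gives Assumption 2.1. For any two trajectories, Young's convolution inequality gives

$$
\sum_{j=k}^{l}\|\Delta x_j\|^2\le C\Big(\|\Delta x_k\|^2+\sum_{j=k}^{l-1}\|\Delta u_j\|^2\Big). \tag{11}
$$

With $\Delta x_0=0$ and the convexity of $c-\frac{\mu_0}2\|u\|^2$, this yields (3).

Now fix $\tau\in\mathcal T_W$ and discard branches of probability zero. Let $h(x)$ be the optimal cost of the last stage, which depends on the node reached at depth $W-1$. It is convex and $G_0$-Lipschitz. For $s\in[0,1]$, let $v^s$ be the value on $\tau^-$ with terminal cost $sh$. Then $v^0=v(\cdot\,;\tau^-)$ and $v^1=v(\cdot\,;\tau)$.

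The function $s\mapsto v^s(x)$ is a minimum of affine functions with bounded slopes. Its derivative is almost everywhere $\mathbb E_\tau h(x_{W-1})$, evaluated along the optimal trajectory. Run the optimal policies for parameter $s$ from $x$ and $x'$ along the same random path of $\tau$, and let $a_k=\mathbb E_\tau\|\Delta x_k\|^2$. Integrating over $s$ shows that the expression in (4) is at most $G_0\sup_s\sqrt{a_{W-1}}$.

Consider a node at depth $k$, with cost-to-go $v_k$ and midpoint state $\bar x=(x_k+x_k')/2$. We have

$$
\frac{\mu_0}4\,\mathbb E_\tau\Big[\sum_{j=k}^{W-2}\|\Delta u_j\|^2\,\Big|\,\text{node}\Big]\le v_k(x_k)+v_k(x_k')-2v_k(\bar x)\le\frac{\beta\|\Delta x_k\|^2}{4(1-\|A\|^2)}.
$$

For the left inequality, apply the average of the two optimal policies from $\bar x$. For the right one, apply the optimal inputs of $\bar x$, including those of the last stage, from both $x_k$ and $x_k'$, and use smoothness.

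Together with (11), this gives $S_k:=\sum_{j=k}^{W-1}a_j\le C_1a_k$ for a constant $C_1>1$. Thus $S_{k+1}\le(1-1/C_1)S_k$, and so $a_{W-1}\le C_1D^2(1-1/C_1)^{W-1}$. ∎

### Proof of Corollary 4.2

Let $T\le T'=2^J<2T$, and extend matrix paths to length $T'$ by repeating the last value. Expand each entry in the orthonormal Haar basis. This basis consists of the constant $T'^{-1/2}$ and, for each level $0\le j<J$, of $2^j$ functions with disjoint supports and magnitude $(2^j/T')^{1/2}$. At any time, the magnitudes of all basis functions sum to at most $1/(\sqrt2-1)<3$.

**The experts.** Take all paths with Haar coefficients in $\frac13\mathbb Z$ and entries in $[-M-1,M+1]$. List each once for every problem $\theta$ and every integer $j_0\ge0$. Its weight is $w_\theta2^{-j_0-1}$ times one factor for each coefficient $k/3$. This factor is $\frac13(1+|k|)^{-2}$ for the constant basis function and $e^{-\lambda_j|k|}/Z_j$ at level $j$, where

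$$
\lambda_j=\begin{cases}2^{j-j_0},&j\le j_0,\\1+j-j_0,&j>j_0,\end{cases}\qquad Z_j=1+\frac2{e^{\lambda_j}-1}.
$$

Each factor sums to at most one over $k\in\mathbb Z$, so the total weight is at most one.

**Rounding a benchmark.** Fix the target and a path $M_{0:T-1}$, and put $\Delta=\sqrt TV_T$. Let $\alpha_j$ be the vector of its level-$j$ coefficients, multiplied by 3. Haar functions have mean zero and disjoint supports within a level, so $\|\alpha_j\|_1\le C\Delta2^{-j/2}$.

Round every scaled coefficient $\alpha$, including the constant ones, to a neighboring integer $\tilde\alpha$ without bias. Then

$$
\mathbb E|\tilde\alpha|=|\alpha|,\qquad\mathbb E(\tilde\alpha-\alpha)^2\le\min\{1,|\alpha|\}.
$$

The resulting path $\tilde M$ differs from $M_{0:T-1}$ by less than one in every entry, so it is an expert.

By smoothness and (11), $J_T$ has a $C$-Lipschitz gradient as a function of the matrix path. The rounding is unbiased, so the linear term has mean zero. Parseval's identity then gives

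$$
\mathbb E\,J_T(\tilde M)-J_T(M_{0:T-1})\le C+C\sum_j\min\{2^j,\Delta2^{-j/2}\}\le C\big(2^{j_0}+\Delta2^{-j_0/2}\big).
$$

The weight $\tilde w$ of the expert $(\theta,j_0,\tilde M)$ satisfies

$$
\mathbb E\log\frac1{\tilde w}\le\log\frac1{w_\theta}+j_0+1+C\log T+C\sum_j\big(\lambda_j\Delta2^{-j/2}+2^j\log Z_j\big).
$$

In the last sum, both terms decay geometrically in $|j-j_0|$, up to linear factors. For $j>j_0$ this uses $2/e<1$. The sum is therefore at most $C(2^{j_0}+\Delta2^{-j_0/2})$.

Apply Theorem 4.1 to each realization of $\tilde M$ and average. By Lemma C.1, $T\varepsilon_W\le C$. Choosing $2^{j_0}$ within a factor of two of $1+\Delta^{2/3}$ completes the proof. ∎

## D. Regret of the Point Forecaster

Set $r_t=0$ for $t>T$, so that $y_t\in\mathcal B^W$ and $\ell_t$ are defined for all $t<T$. Below, $P$ denotes a universal polynomial in $n,p,W$ that may change from line to line.

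We use the following result (Hazan et al., 2007; Hazan & Seshadhri, 2009). Consider $\alpha$-exp-concave, $G'$-Lipschitz losses on a compact convex set of dimension $d$ and diameter $D'$. On every time interval, FLH with Online Newton Step has regret $\mathcal O(d(\alpha^{-1}+G'D')\log T)$ against every fixed point of the set. The algorithm is deterministic, so the losses may depend on its outputs.

**Lemma D.1 (Regression Regret).** *Let $(\Gamma_t^*,H^*)\in\mathcal K$ and $V'=\sum_t\|\Gamma^*_{t+1}-\Gamma^*_t\|_1$. Then*

$$
\sum_{t<T}\big[\ell_t(\Gamma_t,H_t)-\ell_t(\Gamma_t^*,H^*)\big]\le P\big(1+T^{1/3}V'^{2/3}\big)\log T.
$$

*Proof.* Each $\ell_t$ is the squared norm of an affine map and is at most $P$ on $\mathcal K$. It is therefore $1/(2P)$-exp-concave, and it is $P$-Lipschitz. Summing over the $W$ copies gives regret $P\log T$ on every interval. This settles the case $V'=0$.

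Otherwise let $k=\lceil(T/V')^{1/3}\rceil$, and let $\xi$ be uniform on $[0,1)$. Define $\tilde\Gamma_t=\lfloor k\Gamma_t^*+\xi\rfloor/k$ entrywise. This matrix lies in the box, has mean $\Gamma_t^*$, and has entrywise error at most $1/k$. The expected number of times it changes is at most $kV'$.

Since $\ell_t$ is quadratic, $\mathbb E\,\ell_t(\tilde\Gamma_t,H^*)\le\ell_t(\Gamma_t^*,H^*)+P/k^2$. Apply the interval bound between consecutive changes and average over $\xi$. The regret is at most $P(1+kV')\log T+PT/k^2$. The claim follows because $V'\le PT$. ∎

### Proof of Theorem 4.3

Fix an LQT problem and a linear policy, and write $L=L^{(W)}$. Choose $\kappa\ge1$, independent of $W$, so that

$$
\Phi=\Sigma^{1/2}L/\kappa\qquad\text{and}\qquad N_t=\Sigma^{1/2}M_t/\kappa
$$

have operator norm at most one. Define

$$
H^*=\Phi^\top\Phi,\qquad\Gamma_t^*=\Phi^\top N_t .
$$

Then $(\Gamma_t^*,H^*)\in\mathcal K$ and $V'\le CPV_T$. The plant appears only in this comparator.

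Let $e_t=y_t-\hat y_t$ and $\delta_t=N_tz_t-\Phi\hat y_t$. Since $y_t\in\mathcal B^W$, optimality in step 3 gives $\langle H_t\hat y_t-\Gamma_tz_t,e_t\rangle\ge0$. Hence $\|e_t\|^2\le\ell_t(\Gamma_t,H_t)$. Using $\|\Phi\|\le1$,

$$
\begin{aligned}
\kappa^{-2}\big(\|L\hat y_t-Ly_t\|_\Sigma^2-\|M_tz_t-Ly_t\|_\Sigma^2\big)
&=2\langle\Phi e_t,\delta_t\rangle-\|\delta_t\|^2\\
&\le2\langle e_t,\Phi^\top\delta_t\rangle-\|\Phi^\top\delta_t\|^2\\
&=\|e_t\|^2-\ell_t(\Gamma_t^*,H^*)\\
&\le\ell_t(\Gamma_t,H_t)-\ell_t(\Gamma_t^*,H^*).
\end{aligned} \tag{12}
$$

By (6), the control regret equals

$$
\sum_{t<T}\big(\|L\hat y_t-q_t\|_\Sigma^2-\|M_tz_t-q_t\|_\Sigma^2\big).
$$

The coefficients of $r_{t+k}$ in $q_t$ and in $Ly_t$ agree for $k<\min\{W,T-t\}$. So $\|q_t-Ly_t\|\le C\rho^{\min\{W,T-t\}}$. Each summand is affine in $q_t$, with slope at most $C\sqrt{p+1}$. Replacing $q_t$ by $Ly_t$ therefore changes the sum by at most $CP(1+\rho^WT)$. Summing (12) and applying Lemma D.1 proves the theorem. ∎

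## E. Proofs of the Lower Bounds

### Proof of Proposition 5.1

Take $B=Q=R=E=1$ and a small $A>0$. Then $1\le X\le1+A^2$ and $\Sigma=1+X$. The closed-loop pole is $\lambda=A_K=A/\Sigma$, so $X=1+\mathcal O(\lambda^2)$.

Let $r_0=1$ and $r_{t+1}=s_tr_t$ for all integers $t$, where $s$ has period six and

$$
(s_0,\dots,s_5)=(-1,-1,1,1,-1,1).
$$

PLOT forecasts $r_{t+k}$ by $\hat S_{t+k|t}r_t$, with a separate learner for each residue of $t$ modulo $k$. Since $r_t^2=1$, each learner performs the update

$$
P\leftarrow\gamma P+1,\qquad\hat S\leftarrow\hat S+(r_tr_{t-k}-\hat S)/P.
$$

Thus $\hat S$ is a geometrically weighted average of its initial value and of past products. It stays in $[-1,1]$, so the projection is inactive.

By summation by parts, such an average of a periodic sequence is within $\mathcal O(1/P)$ of the mean over a period. Since $\gamma\to1$, we have $P\to\infty$ uniformly over $t\ge\sqrt T$, for $k=1,2$.

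The sequence $r_tr_{t+1}=s_t$ has mean zero. The sequence $r_tr_{t+2}=s_ts_{t+1}$ repeats $(1,-1,1,-1,-1,-1)$. Hence $\hat S_{t+1|t}=o(1)$ and $\hat S_{t+2|t}=b_t+o(1)$, where $b_t=1/3$ for even $t$ and $b_t=-1$ for odd $t$.

Let $\hat q_t$ be the feedforward term of PLOT. For $\sqrt T\le t\le T-3$, uniformly in $W\ge2$,

$$
\Sigma\hat q_t=\lambda b_tr_t+\mathcal O(\lambda^2)+o(1),\qquad\Sigma q_t=s_tr_t+\mathcal O(\lambda).
$$

By (6), step $t$ contributes

$$
\Sigma(\hat q_t^2-2\hat q_tq_t)=\Sigma^{-1}\big(-2\lambda b_ts_t+\mathcal O(\lambda^2)+o(1)\big)
$$

to the regret against $u_t=-Kx_t$. The remaining steps contribute $\mathcal O(\sqrt T)$. The mean of $b_ts_t$ over a period is $\frac16(-\frac13-1)=-\frac29$. The regret is therefore

$$
T\,\Sigma^{-1}\Big(\frac{4\lambda}9+\mathcal O(\lambda^2)+o(1)\Big),
$$

which is $\Omega(T)$ for a sufficiently small fixed $A$. ∎

### Proof of Proposition 5.2

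We use the scalar plant $x_{t+1}=u_t$. In parts 1 and 2, the cost is $(u_t-Er_{t+1})^2+u_t^2$ and the input set is a large interval. The control regret is then half the square-loss regret of $2u_t$ as a prediction of $Er_{t+1}$.

**Part 1.** Let $n=E=1$. Both arguments are standard (Vovk, 2001; Baby & Wang, 2022).

First draw $\phi$ uniformly from $[-1,1]$, and let $r_1,r_2,\dots$ be independent signs with mean $\phi$. After $t$ observations, the expected posterior variance of $\phi$ is $2/(3(t+2))$. Any predictor therefore has expected regret at least

$$
\sum_{t<T}\frac2{3(t+2)}\ge\frac23\log\frac T2 \tag{13}
$$

against the constant prediction $\phi$. This proves the claim for $V<T^{-1/2}$.

For larger $V$, use fair signs and $\lfloor T/m\rfloor$ blocks of length $m=\lceil(T/V)^{2/3}\rceil$. On each block, the benchmark predicts the sign of the block sum divided by $2\sqrt m$. On any leftover steps it predicts zero. Its path length is at most $T/m^{3/2}\le V$.

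A causal predictor has expected loss at least one per step. The expected absolute block sum is at least $\sqrt{m/2}$, so the benchmark gains at least $1/\sqrt2-1/4$ per block. There are at least $T^{1/3}V^{2/3}/4$ blocks. Taking the larger of this bound and (13) proves the claim.

**Part 2.** Let $n=2$, $N=2k+1$ and $T=k^2$. The problems are $E_\phi=(1,\phi)$ for $\phi\in\{j/k:|j|\le k\}$. The two fixed forecasts are the constants $(0,1)$ and $(0,-1)$. In problem $\phi$ they produce the predictions $\phi$ and $-\phi$.

Let the target be $(\omega_t,0)$, with the signs $\omega_t$ drawn as in (13). If the published tree has first-step mean $(\hat a_t,\hat b_t)$, then controller $\phi$ predicts $\hat a_t+\phi\hat b_t$.

Let $\phi^*$ be the grid point nearest to the empirical mean of $\omega$. Its loss exceeds that of the best constant by at most $T/(4k^2)=1/4$. It is a benchmark in both problems $\pm\phi^*$. By convexity, the average loss of these two controllers is at least the loss of $\hat a_t$. By (13), the larger of their two control regrets has expectation at least $\frac13\log(T/2)-\frac18=\Omega(\log N)$.

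**Part 3.** Let $u\in[-1,1]$, with costs $(u-r)^2$ and $(u-r)^2+\max\{u-r,0\}^2$. Given a single path, both controllers apply its first entry, so they apply the same input.

On fair signs, the expected stage costs are $1+u^2$ and $1+u^2+\frac12(1+u)^2$. Their minimizers are $0$ and $-1/3$. Against these constants, the two expected regrets sum to $u^2+\frac32(u+\frac13)^2\ge\frac1{15}$ at each step. One of the two controllers therefore has worst-case regret at least $T/30$. ∎
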